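# Fixed Analytic Rank Criteria Orient Generic Monotone Mechanisms at Chance Level in the Low-Noise Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph Dirichlet energy criterion GDECI orients a cause–effect pair from ranks without fitting a model. For bounded monotone location–scale mechanisms, it is known to succeed if a conditional-variance inequality holds and the bandwidth is small enough. We show that no fixed analytic redesign of the criterion is correct on all these mechanisms. Call a rule analytic if it depends on the signs of finitely many analytic functions of analytic mean embeddings of the copula. This covers GDECI at any fixed positive bandwidth, energies of any order with analytic kernels, and trained forests on Fourier features of the ranks. Suppose that the centred noise $N$ has finite moments and that its odd moments from the third on are nonzero. For every analytic rule and a generic smooth increasing mechanism on a compact interval, the population accuracies under $N$ and $-N$ then add up to exactly one once the noise level is small. This holds even when the copula identifies the direction. For the other continuous noise laws with finite moments, including the Gaussian, we prove the same for pairs of sufficiently heteroscedastic mechanisms. Finally, we give an additive example with small noise level $\tau$ in which GDECI is correct at all bandwidths below $\tau/K$ and wrong at all bandwidths between $K\tau$ and $1$, for a constant $K$.

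## 1 Introduction

Observations of a dependent pair $(X,Y)$ reveal whether $X\to Y$ or $Y\to X$ only under assumptions on the mechanism. If the answer is also required not to depend on the measurement scales, it must be read from the ranks or, at the population level, from the copula.

One family of methods fits a restricted model in both directions. Examples are additive-noise [4], location–scale [5] and post-nonlinear models [13]. Keropyan et al. [6] fit the last of these from ranks, and report that their Gaussian method performs worse when the signal is strong.

A second family evaluates a fixed statistic of the distribution. Copula coskewness [2] is a simple measure of asymmetry of this kind. The randomized causation coefficient [7] passes averages of random Fourier features to a trained forest. GDECI, introduced by Daniušis [3], compares two Dirichlet energies on Gaussian similarity graphs of the ranks. Its zero-bandwidth limit is Sungur's comparison of conditional variances [11], a copula version of the regression-error method RECI [1].

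For monotone mechanisms, [3, Proposition 2] proves that GDECI is correct under two restrictions. The zero-bandwidth comparison must not favour the wrong direction, and the bandwidth must lie below a threshold that depends on the mechanism. The implemented rule, however, has a fixed positive limiting bandwidth. One might hope to cover all these mechanisms with a better kernel, several bandwidths or a learned combination of energies.

In this paper, we rule out all such improvements within the class of analytic rules. The main contributions are:

- **A lower bound for all analytic rules.** For generic skewed noise and a generic monotone mechanism, every fixed analytic rule has average accuracy $1/2$ over the noise and its reflection, at all small noise levels (Theorem 1). A single distribution of identifiable mechanisms therefore drives all these rules to chance level (Corollary 1). Sufficiently strong heteroscedasticity can replace skewness (Theorem 2).
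- **The order of the admissible bandwidth.** In an additive example satisfying the hypotheses of [3, Proposition 2], the threshold in that proposition is exactly of the order of the noise level (Theorem 3). For small additive uniform noise, the conditional-variance hypothesis always fails, yet GDECI is correct at each fixed bandwidth (Proposition 1). Thus some skewness or heteroscedasticity is needed in the lower bound.

Section 2 defines the mechanisms and rules, Section 3 states the lower bounds, and Section 4 treats GDECI. Sections 5 and 6 give limitations and conclusions. The proofs are in Appendices A–C.

## 2 Method

A copula $C$ is the law of a pair $(U,V)$ with uniform marginals on $[0,1]$. We write $C^\top$ for the law of $(V,U)$.

**Mechanisms.** A *noise* $N$ has a continuous law, mean zero and finite moments $m_j=\mathbb EN^j$ of all orders. It is *regular* if its support is a compact interval on which it has a positive $C^1$ density. It is *fully skewed* if $m_j\ne0$ for all odd $j\ge3$. Any noise whose density is strictly monotone on an interval and zero elsewhere is fully skewed (Appendix B).

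Let $U$ be uniform and independent of $N$, and put
$$
Y=f(U)+\tau g(U)N,\qquad V=F_Y(Y),\qquad f,g\in C^2[0,1],\quad f'>0,\quad g>0. \tag{1}
$$
Increasing transformations preserve the copula. Hence (1) covers every cause with a positive $C^1$ density on a compact interval, and every increasing distortion of the effect.

We parametrize the mechanism by $g$ and the *profile* $J=g/f'$, which is an arbitrary positive $C^1$ function. The copula is denoted by $C_\tau=C_\tau[J,g]$. Replacing $\tau$ by $-\tau$ reflects the noise, and $U$ remains the cause.

**GDECI.** Let $k(x)=e^{-x^2/(2\sigma^2)}$, $d_\sigma(u)=\int_0^1k(u-x)\,dx$, $\mu_\sigma=\int_0^1d_\sigma$ and $w_\sigma=d_\sigma/\mu_\sigma$. Let $r,\nu_r$ be the conditional mean and variance of $V$ given $U$, and $s,\nu_s$ those of $U$ given $V$. Put $\mathcal D_\sigma[r]=\frac12\iint k(u-x)(r(u)-r(x))^2\,du\,dx$. By [3, Proposition 1], the forward rank score converges almost surely to
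$$
Q_\sigma(U\to V)=\frac{\mathbb E[k(U-U')(V-V')^2]}{2\mu_\sigma}=\int_0^1w_\sigma\nu_r+\frac{\mathcal D_\sigma[r]}{\mu_\sigma}, \tag{2}
$$
where $(U',V')$ is an independent copy. Define
$$
\Gamma_\sigma=Q_\sigma(V\to U)-Q_\sigma(U\to V),\qquad \Gamma_0=\int_0^1(\nu_s-\nu_r).
$$
A positive value selects the causal direction.

For regular noise and small $\tau\neq0$, model (1) satisfies the assumptions of [3, Proposition 2], after recentring the support of $N$. That result states that $\Gamma_0\ge0$ implies $\Gamma_\sigma>0$ for all small $\sigma>0$. It also gives $\nu_r(0^+)>0=\nu_s(0^+)$. So within this class the copula always identifies the direction.

**Analytic rules.** Following the mean-embedding formulation of [7], an *analytic score* is a map
$$
S(C)=H\big(\mathbb E_C\,\varphi(U,V)\big).
$$
Here $\varphi$ is a real-analytic map from a neighbourhood of $[0,1]^2$ to a Hilbert space. The real function $H$ is real-analytic on an open set containing the embeddings of all copulas. A score is *nonzero* if it does not vanish on every copula.

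An *analytic rule* $\delta(C)\in[0,1]$ is any function of the signs of finitely many analytic scores. It is the probability of declaring the first variable to be the cause. If $U$ is the cause and the variables are presented in random order, its accuracy is
$$
A(C)=\tfrac12\big(\delta(C)+1-\delta(C^\top)\big).
$$
A *criterion* is an analytic score with $S(C^\top)=-S(C)$, used with the rule $\delta=(1+\operatorname{sgn}S)/2$.

**Examples.** The expectation of a function of $d$ independent copies of $(U,V)$ is an analytic score whenever the function is analytic near $[0,1]^{2d}$ (Appendix A). Thus $\Gamma_\sigma$ is a criterion for each $\sigma>0$. So are copula coskewness and the variants of $\Gamma_\sigma$ with the normalized Laplacian, or with any analytic edge weight and loss. Analytic rules also include votes over finitely many bandwidths, and forests or thresholded ReLU networks applied to finitely many scores. In particular, they include the trained classifier of [7] applied to ranks.

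Scores computed from normalized ranks converge almost surely to $S(C)$, by continuity. A strictly wrong population sign therefore means inconsistency.

## 3 Theoretical analysis

At low noise, $V-U$ is approximately $\tau J(U)N$. Swapping the variables changes the sign of this displacement, and so does reflecting the noise. To tell the two operations apart, a score would have to cancel its leading term on the whole model. We show that a nonzero analytic score always has a leading term, and that this term cannot vanish for all profiles.

**Theorem 1 (Reflection of the noise).** *Let $N$ be fully skewed.*

*(i) For each nonzero analytic score $S$ there are an integer $\omega\ge0$ and a nonzero continuous homogeneous polynomial $P$ of degree $\omega$ on $C^1[0,1]$ such that, for every $(J,g)$, as $\tau\to0$,*
$$
S(C_\tau)=\tau^\omega P(J)+o(|\tau|^\omega),\qquad S(C_\tau^\top)=(-\tau)^\omega P(J)+o(|\tau|^\omega).
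$$

*(ii) For each analytic rule there is an open dense set of profiles $J$ such that, for every $g$ and all sufficiently small $\tau>0$,*
$$
A(C_\tau)+A(C_{-\tau})=1 .
$$

*(iii) If $S$ is a nonzero criterion, then $\omega$ is odd. Whenever $P(J)\ne0$, it strictly prefers the wrong direction for one of the noises $\pm N$, at all small noise levels.*

The exceptional profiles depend on the rule, but they have probability zero under distributions that do not.

**Corollary 1 (Chance level).** *Fix a fully skewed $N$ and a scale function $g$. Let $J(u)=\sum_{i\ge0}\theta_iu^i$, where the $\theta_i$ are independent and nonatomic, and the series converges in $C^1$ to a positive function almost surely. Let $\varepsilon$ be an independent fair sign. Then every analytic rule satisfies*
$$
\lim_{\tau\downarrow0}\mathbb E\,A(C_{\varepsilon\tau})=\tfrac12 .
$$

For example, take $g\equiv1$, $\theta_i$ uniform on $(0,2^{-i})$, and centred truncated exponential noise. Comparing $\nu_r(0^+)$ with $\nu_s(0^+)$ orients every one of these pairs correctly, while every analytic rule tends to chance level.

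Symmetric noise is unchanged by reflection. In that case, inverting the scale function plays the same role.

**Theorem 2 (Arbitrary noise).** *Fix any noise $N$ and any analytic rule. There is a set of pairs $(J,g)$, open and dense among positive pairs in $C^1\times C^2$, with the following property. For every $\lambda\ge\lambda_0(J,g)$ and all $0<\tau<\tau_0(J,g,\lambda)$,*
$$
A\big(C_\tau[J,g^\lambda]\big)+A\big(C_{-\tau}[J,g^{-\lambda}]\big)=1 .
$$
*For the rule of a nonzero criterion, one of the two mechanisms has accuracy zero at all these $\tau$.*

The map $(U,V)\mapsto(1-U,1-V)$ turns $C_{-\tau}[J,g]$ into $C_\tau[J(1-\cdot),g(1-\cdot)]$. GDECI is invariant under this map. Hence, for every single noise law, each nonzero criterion with this invariance is wrong on some mechanism (1) for all small $\tau>0$.

**Relation to earlier negative results.** Non-identifiability results such as [13] describe special distributions that no method can orient. Counterexamples such as [10] concern one score. Theorem 1 applies to generic identifiable mechanisms and to all analytic rules, and we know of no earlier bound of this kind.

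Analyticity is used only to guarantee a leading term. If $\varphi$ and $H$ are merely $C^\infty$, the same proof gives Theorem 1(i), unless $S(C_\tau)=O(|\tau|^n)$ for every $n$ and every mechanism. A smooth criterion that never errs must therefore have a margin smaller than every power of the noise level.

## 4 Admissible bandwidths

By Theorem 1, the bandwidth of GDECI has to shrink with the noise. We now determine the rate. Let $F$ be the distribution function of a regular noise, $G(y)=\mathbb E(y-N)_+$, and $N'$ an independent copy of $N$. Define
$$
c(N)=\int_0^\infty\big(\mathbb E(N'-N-x)_+\big)^2dx-\int_{\{F>0\}}\frac{G^2(1-F)^2}{F}\,dy,
$$
$$
\chi(x)=(x^2+2)e^{-x^2/2},\qquad b_\sigma(u)=\chi(u/\sigma)-\chi\big((1-u)/\sigma\big).
$$
The function $b_\sigma$ is strictly decreasing on $[0,1]$, and $b_\sigma(1-u)=-b_\sigma(u)$.

**Theorem 3 (Bandwidth threshold).** *Fix a mechanism (1) with regular noise, and let $\tau\downarrow0$. The constants $K$ below depend only on the mechanism and the noise.*

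*(i) We have*
$$
\Gamma_0=\tau^3\big(c(N)J(0)^3+c(-N)J(1)^3\big)+o(\tau^3),
$$
*and $\Gamma_\sigma\ge\Gamma_0-K\sigma\tau^2$ for $0<\sigma\le\tau$.*

*(ii) Uniformly in $\sigma\ge\tau$,*
$$
\mu_\sigma\Gamma_\sigma=\frac{m_3\tau^3}{3}\int_0^1b_\sigma J^3+O(\tau^4).
$$

*(iii) There is a regular, fully skewed noise with $c(N)>0$, $c(-N)>0$ and $m_3<0$. For this noise, every strictly decreasing profile and all small $\tau>0$,*
$$
\Gamma_\sigma>0\quad\text{for }0\le\sigma\le\tau/K,\qquad \Gamma_\sigma<0\quad\text{for }K\tau\le\sigma\le1 .
$$

Part (iii) applies to $Y=e^U+\tau N$. For this noise and its reflection, the hypothesis $\Gamma_0\ge0$ of [3] holds for every mechanism at small noise levels. Imposing it therefore does not avoid Theorem 1.

**Proposition 1 (Additive uniform noise).** *Let $g\equiv1$ and let $N$ be uniform on $[-\frac12,\frac12]$. For every profile and every fixed $\sigma>0$, as $\tau\downarrow0$,*
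$$
\frac{\Gamma_0}{\tau^3}\to-\frac{J(0)^3+J(1)^3}{5040}<0,
$$
$$
\frac{3\mu_\sigma\Gamma_\sigma}{\tau^4}\to\frac1{960}\int_0^1|b_\sigma'|J^4+\frac{b_\sigma(0)}{1680}\big(J(0)^4+J(1)^4\big)>0 .
$$

Since $\Gamma_\sigma\to\Gamma_0$ as $\sigma\downarrow0$ [3, Proposition 1], the first limit shows that the hypothesis $\Gamma_0\ge0$ cannot be dropped from [3, Proposition 2]. The second shows that Theorem 1(ii) needs a skewness assumption, and that Theorem 2 cannot be extended to $g\equiv1$.

## 5 Limitations

The lower bounds keep the rule fixed while the noise level tends to zero. We do not quantify how small that level must be for a general rule. A rule whose resolution adapts to the noise is not covered, and Theorem 3 shows that such a rule can succeed. Nonsmooth features, normal scores and methods that use the marginal distributions are also outside the class. Theorem 2 requires strong heteroscedasticity, and additive Gaussian noise is not treated. We assert identifiability only for regular noise. None of the results contradicts the benchmark accuracies in [3] or its guarantee for non-injective mechanisms.

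## 6 Conclusion

We asked whether some fixed fitting-free criterion can orient all the monotone mechanisms studied in [3]. Among analytic rules none can, and each has limiting accuracy $1/2$ for generic profiles and fully skewed noise of random sign. For GDECI, the existing guarantee cannot in general be extended beyond bandwidths of the order of the noise level. A natural next question is whether the lower bound persists for statistics with discontinuous kernels, such as frequencies of rank patterns.

## 7 AI Use Statement

This paper was written by an AI system. The proofs have not been independently reviewed or machine-checked.

## References

[1] P. Blöbaum, D. Janzing, T. Washio, S. Shimizu and B. Schölkopf. Analysis of cause-effect inference by comparing regression errors. *PeerJ Computer Science*, 5:e169, 2019.

[2] A. Bücher, F. Irresberger and G. N. F. Weiß. Testing asymmetry in dependence with copula-coskewness. *North American Actuarial Journal*, 21(2):267–280, 2017.

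[3] P. Daniušis. Graph Dirichlet energy for fitting-free bivariate causal inference. arXiv:2610.21892, 2026.

[4] P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems 21*, 2009.

[5] A. Immer, C. Schultheiss, J. Vogt, B. Schölkopf, P. Bühlmann and A. Marx. On the identifiability and estimation of causal location-scale noise models. *ICML*, 2023.

[6] G. Keropyan, D. Strieder and M. Drton. Rank-based causal discovery for post-nonlinear models. *AISTATS*, 2023.

[7] D. Lopez-Paz, K. Muandet, B. Schölkopf and I. Tolstikhin. Towards a learning theory of cause-effect inference. *ICML*, 2015.

[8] H. L. MacGillivray. The mean, median, mode inequality and skewness for a class of densities. *Australian Journal of Statistics*, 23, 1981.

[9] R. B. Nelsen. *An Introduction to Copulas*. Springer, second edition, 2006.

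[10] C. Schultheiss and P. Bühlmann. On the pitfalls of Gaussian likelihood scoring for causal discovery. *Journal of Causal Inference*, 11, 2023.

[11] E. A. Sungur. A note on directional dependence in regression setting. *Communications in Statistics – Theory and Methods*, 34, 2005.

[12] L. C. Young. *Lectures on the Calculus of Variations and Optimal Control Theory*. Saunders, 1969.

[13] K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

# Supplementary Materials

## A Analytic scores near the diagonal

**Kernels of finite order.** Let $\Phi$ be analytic near $[0,1]^{2d}$, and let $t_a$ be the Chebyshev polynomials shifted to $[0,1]$. The Chebyshev coefficients of $\Phi$ decay geometrically. Thus those of total degree $n$ are $O(\vartheta^{-2n})$ for some $\vartheta>1$. The map
$$
\varphi(u,v)=\big(\vartheta^{-a-b}t_a(u)t_b(v)\big)_{a,b\ge0}\in\ell^2
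$$
is analytic near $[0,1]^2$. The integral $\int\Phi\,dC^{\otimes d}$ is a form of degree $d$ in $\mathbb E_C\varphi$ with summable coefficients, so it is an analytic score.

**Displacement moments.** For a copula, put $D=V-U$ and $M=(U+V)/2$. Define signed measures $\pi_j$ on $[0,1]$ by
$$
\pi_j(a)=\mathbb E[D^ja(M)],\qquad j\ge2 .
$$
Transposing the copula multiplies $\pi_j$ by $(-1)^j$.

Fix an analytic score $S$, and let
$$
\varphi_0(u,v)=\varphi(0,0)+\int_0^u\partial_1\varphi(x,x)\,dx+\int_0^v\partial_2\varphi(x,x)\,dx .
$$
Then $\varphi-\varphi_0$ and its gradient vanish on the diagonal. Since the marginals are uniform, $z_0=\mathbb E_C\varphi_0$ does not depend on $C$. It is the embedding of the copula $U=V$. Let $a_j(x)$ be the $j$th Taylor coefficient of $d\mapsto(\varphi-\varphi_0)(x-d/2,x+d/2)$ at zero.

For a finitely supported multi-index $\alpha=(\alpha_2,\alpha_3,\dots)$ and arbitrary finite signed measures $\pi=(\pi_j)_{j\ge2}$, set
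$$
T_\alpha(\pi)=\frac1{\alpha!}H^{(|\alpha|)}(z_0)\big[\pi_2(a_2)^{\otimes\alpha_2},\pi_3(a_3)^{\otimes\alpha_3},\dots\big],\qquad \mathcal A=\{\alpha:T_\alpha\not\equiv0\}.
$$
We use two properties.

- **(F1)** $T_\alpha$ is homogeneous of degree $\alpha_j$ in $\pi_j$. Scaling the measures separately shows that the sum of the $T_\alpha$ over a nonempty finite subset of $\mathcal A$ is not identically zero.
- **(F2)** $T_\alpha$ is continuous along weakly convergent sequences with bounded total variation. Indeed, each $a_j$ is a uniform limit of continuous maps with finite-dimensional range, so $\pi_j(a_j)$ converges in norm.

**Lemma 1 (Existence of a leading term).** *For each $n\ge2$, as $\mathbb E|D|^{n+1}\to0$,*
$$
S(C)=\sum_{\alpha:\ \sum_jj\alpha_j\le n}T_\alpha(\pi)+O\big(\mathbb E|D|^{n+1}\big). \tag{3}
$$
*If $S$ is nonzero, then $\mathcal A\neq\emptyset$.*

*Proof.* Put $\epsilon=(\mathbb E|D|^{n+1})^{1/(n+1)}$. Taylor's theorem gives
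$$
\mathbb E_C\varphi=z_0+\sum_{j=2}^n\pi_j(a_j)+O(\epsilon^{n+1}),
$$
and $\pi_j(a_j)=O(\epsilon^j)$ by Hölder's inequality. Expanding $H$ at $z_0$ proves (3).

Suppose that $\mathcal A=\emptyset$, and let $C$ be any copula. Consider the ordinal sum $C^t$ [9]. With probability $t$ it draws $(tU,tV)$, and otherwise it draws a uniform point on the diagonal of $[t,1]^2$. Its embedding is
$$
t\,\mathbb E_C\varphi(tU,tV)+\int_t^1\varphi(x,x)\,dx .
$$
Hence $t\mapsto S(C^t)$ extends analytically to a neighbourhood of $[0,1]$. Under $C^t$ we have $|D|\le t$, so (3) gives $S(C^t)=O(t^n)$ for every $n$. The function therefore vanishes identically, and $t=1$ gives $S(C)=0$. ∎

The next lemma shows that the $T_\alpha$ cannot detect nonlinear pointwise relations among the densities of the $\pi_j$. It uses the rapid-switching argument of optimal control [12].

**Lemma 2 (No cancellation).** *Let $R$ be the sum of the $T_\alpha$ over a nonempty finite subset of $\mathcal A$, involving only $\pi_2,\dots,\pi_n$. Let $q_2,\dots,q_n$ be continuous functions on a convex set $\Omega\subset\mathbb R^d$, with $1,q_2,\dots,q_n$ linearly independent. Then*
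$$
R\big((q_j(\zeta(u))\,du)_j\big)\neq0
$$
*for some smooth $\zeta:[0,1]\to\Omega$.*

*Proof.* Suppose that the expression vanishes for every smooth $\zeta$. By mollification and (F2), it also vanishes for every step function $\zeta$.

Write $q=(q_2,\dots,q_n)$. By linear independence, $q(\Omega)$ lies in no affine hyperplane. Its convex hull $\mathcal V$ thus has nonempty interior.

Split $[0,1]$ into $p$ equal intervals $I_1,\dots,I_p$, and choose $y^1,\dots,y^p\in\mathcal V$. Each $y^i$ is a finite convex combination of values of $q$. On $I_i$, let $\zeta$ cycle through the corresponding points of $\Omega$, in the corresponding proportions. As the cycle length tends to zero, $q_j(\zeta)\,du$ converges weakly, with bounded total variation, to $\sum_iy_j^i\mathbf 1_{I_i}\,du$. By (F2), $R$ vanishes on these limits.

The value of $R$ on such step densities is an ordinary polynomial in the numbers $y^i_j$. It vanishes on $\mathcal V^p$, and hence everywhere. Finally, every finite signed measure is the weak limit of its averages over these partitions, with bounded total variation. Thus $R\equiv0$, which contradicts (F1). ∎

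## B Low-noise limit and chance accuracy

**Monotone densities.** We recall a classical sign-change argument [8]. Let a noise have a density $p$ that is strictly decreasing on its support, an interval with left endpoint $-a$. Then $p(x)-p(-x)$ is negative on $(0,a)$ and nonnegative on $(a,\infty)$. Since $m_1=0$, for odd $j\ge3$,
$$
m_j=\int_0^\infty x\,(x^{j-1}-a^{j-1})\big(p(x)-p(-x)\big)\,dx>0 .
$$
Reflection handles increasing densities.

From now on, $\gamma=g'/g$, and $K$ denotes constants independent of $\tau$ and $\sigma$. Inside expectations, $J$ and $\gamma$ are evaluated at $U$.

**Lemma 3 (Displacement).** *In model (1), as $\tau\to0$,*
$$
D=\tau JN+\tau^2B_\tau+e_\tau,\qquad |B_\tau|\le K(1+N^2), \tag{4}
$$
$$
B_\tau\to B:=\tfrac12JJ'(N^2+m_2)-\tfrac12\gamma J^2(N^2-m_2)\quad\text{almost surely}.
$$
*For $i\ge1$ and $l\ge0$, we have $\mathbb E[|e_\tau|^i(1+|N|)^l]\le K_{i,l}|\tau|^{i+1}$, where $K_{i,l}$ does not depend on $g$. For regular noise, $|D|\le K|\tau|$, and $e_\tau=0$ unless $\min(U,1-U)\le K|\tau|$.*

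*Consequently, $\mathbb E|D|^j=O(|\tau|^j)$, and the following hold for $j\ge2$ and smooth Hilbert-valued $a$.*

*(a) $\tau^{-j}\pi_j(a)\to m_j\int_0^1aJ^j$.*

*(b) If $m_j=0$, then $j$ is odd, $\beta_j:=\frac j2(m_{j+1}-m_2m_{j-1})>0$, and*
$$
\limsup_{\tau\to0}\Big\|\tau^{-j-1}\pi_j(a)+\beta_j\int_0^1a\gamma J^{j+1}\Big\|\le K_j ,
$$
*where $K_j$ depends on $J$, $N$ and $a$, but not on $g$.*

*Proof. Step 1: the crossing point.* Extend $f$ and $g$ as $C^2$ functions slightly beyond $[0,1]$. Choose $\epsilon>0$ so small that $f+p'g$ has positive derivative there for $|p'|\le\epsilon$. For $u$ near $[0,1]$ and $|p|,|p'|\le\epsilon$, after decreasing $\epsilon$, the equation
$$
f(\Xi)+p'g(\Xi)=f(u)+pg(u)
$$
defines a $C^2$ function $\Xi(u,p,p')$. It satisfies $\Xi(u,p,p)=u$ and $|\partial_p\Xi|\le2\|J\|_\infty$. Using $f''/f'=\gamma-J'/J$ and $g'/f'=\gamma J$, we obtain
$$
\Xi=u+J(p-p')+\tfrac12(JJ'-\gamma J^2)(p-p')^2-\gamma J^2(p-p')p'+o(p^2+p'^2). \tag{5}
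$$

*Step 2: the decomposition.* Let $\ell(u,n,n')$ be the Lebesgue measure of
$$
\{x\in[0,1]:f(x)+\tau g(x)n'\le f(u)+\tau g(u)n\}.
$$
Then $V=\mathbb E[\ell(U,N,N')\mid U,N]$, where $N'$ is an independent copy of $N$.

If $|\tau n|,|\tau n'|\le\epsilon$, then $\ell$ equals $\Xi(u,\tau n,\tau n')$ clipped to $[0,1]$, and we put $e=\ell-\Xi$. Otherwise put $e=0$. With $h=2\|J\|_\infty|\tau||n-n'|$,
$$
|e|\le h\,\mathbf 1\{\min(u,1-u)\le h\}. \tag{6}
$$
In both cases,
$$
|\ell-e-u-\tau J(u)(n-n')|\le K\tau^2(n^2+n'^2).
$$
In the first case this is Taylor's theorem. In the second it follows from $|\ell-u|\le1$ and $\tau^2(n^2+n'^2)>\epsilon^2$.

Average over $N'$, and let $e_\tau$ be the average of $e$. Then (5) and dominated convergence give (4) and the limit $B$. The claims about $e_\tau$ follow from (6) and Jensen's inequality. The bounds on $D$ and part (a) follow from (4).

*Step 3: vanishing moments.* Let $m_j=0$. Then $j$ is odd, and $m_{j+1}-m_2m_{j-1}>0$, because it is the covariance of two strictly increasing functions of $N^2$.

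Extend $a$ to $\mathbb R$ as a bounded $C^1$ map with bounded derivative, and put $D_0=D-e_\tau$. The term of order $\tau^j$ in $D_0^ja(U+D_0/2)$ has mean zero. By dominated convergence,
$$
\tau^{-j-1}\,\mathbb E\big[D_0^ja(U+D_0/2)\big]\to\mathbb E\Big[j(JN)^{j-1}B\,a(U)+\tfrac12(JN)^{j+1}a'(U)\Big]. \tag{7}
$$
The only part of this limit that depends on $g$ is $-\beta_j\int a\gamma J^{j+1}$.

The derivative of $d\mapsto d^ja(U+d/2)$ is at most a constant times $|d|^{j-1}+|d|^j$. Moreover, $|D_0|\le|\tau|\|J\|_\infty|N|+K\tau^2(1+N^2)$. By the bounds on $e_\tau$, replacing $D_0$ by $D$ changes the expectation by at most $K'|\tau|^{j+1}+O(|\tau|^{j+2})$, with $K'$ independent of $g$. This proves (b). ∎

*Proof of Theorem 1.* (i) By Lemma 1, $\mathcal A$ is nonempty. Let $\omega$ be the minimum of $\sum_jj\alpha_j$ over $\mathcal A$, and let $R$ be the sum of the $T_\alpha$ attaining it. Define
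$$
P(J)=R\big((m_jJ^j\,du)_j\big).
$$
This is a continuous homogeneous polynomial of degree $\omega$. All $m_j$ with $j\ge2$ are nonzero, so Lemma 2 applies with $\Omega=(0,\infty)$ and $q_j(x)=m_jx^j$. Hence $P\not\equiv0$.

Formula (3), with $n=\max(\omega,2)$, and Lemma 3(a) give the expansion of $S(C_\tau)$. Transposition multiplies every term of $R$ by $(-1)^\omega$, which gives the second expansion.

(ii) Let $P_*$ be the product of the polynomials of the nonzero scores used by the rule. It is a nonzero continuous homogeneous polynomial, so $\{P_*\ne0\}$ is open and dense. For $J$ in this set and small $\tau\ne0$, each score has the same sign on $C_\tau^\top$ as on $C_{-\tau}$. Therefore $\delta(C_\tau^\top)=\delta(C_{-\tau})$ and $\delta(C_{-\tau}^\top)=\delta(C_\tau)$. Adding the two accuracies gives one.

(iii) Antisymmetry and (i) give $(-1)^\omega P=-P$. So $\omega$ is odd, and $S(C_\tau)$ changes sign with $\tau$ when $P(J)\neq0$. ∎

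*Proof of Corollary 1.* Ordinary polynomials are dense in $C^1[0,1]$. So, for some $n$, the restriction of $P_*$ to polynomials of degree at most $n$ is nonzero. Given $(\theta_i)_{i>n}$, the quantity $P_*(J)$ is a polynomial in $\theta_0,\dots,\theta_n$ whose top-degree part is this restriction. A nonzero polynomial in independent nonatomic variables is almost surely nonzero. Hence $A(C_\tau)+A(C_{-\tau})\to1$ almost surely, and bounded convergence finishes the proof. ∎

*Proof of Theorem 2.* Let $\mathcal Z=\{j\ge3:m_j=0\}$. Put $\omega_j=j+1$ for $j\in\mathcal Z$, and $\omega_j=j$ otherwise.

Fix a nonzero score $S$ used by the rule. Let $\omega$ be the minimum of $\sum_j\omega_j\alpha_j$ over $\mathcal A$. Among the minimizers, let $l$ be the largest value of $\sum_{j\in\mathcal Z}\alpha_j$. Let $R$ be the sum of the $T_\alpha$ attaining both $\omega$ and $l$.

For $\varepsilon=\pm1$ and $(x,y)\in(0,\infty)\times\mathbb R$, define
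$$
q_j^\varepsilon(x,y)=\begin{cases}\varepsilon^jm_jx^j,&j\notin\mathcal Z,\\ -\varepsilon\beta_j\,y\,x^{j+1},&j\in\mathcal Z,\end{cases}
\qquad P_\varepsilon(J,\gamma)=R\big((q_j^\varepsilon(J,\gamma)\,du)_j\big).
$$
For each $\varepsilon$, the $q_j^\varepsilon$ are nonzero multiples of distinct nonconstant monomials. By Lemma 2, $P_+$ and $P_-$ are nonzero continuous polynomials on $C^1\times C^1$.

Write $C^\varepsilon=C_{\varepsilon\tau}[J,g^{\varepsilon\lambda}]$, with $\tau>0$. Let $C$ be either $C^\varepsilon$ or $(C^{-\varepsilon})^\top$. The logarithmic derivative of $g^{\varepsilon\lambda}$ is $\varepsilon\lambda\gamma$. So for both choices of $C$, Lemma 3 gives the following as $\tau\downarrow0$.

- For $j\notin\mathcal Z$, the vector $\tau^{-\omega_j}\pi_j(a_j)$ tends to $\int a_jq_j^\varepsilon(J,\gamma)$.
- For $j\in\mathcal Z$, it eventually lies within $K_j+1$ of $\lambda\int a_jq_j^\varepsilon(J,\gamma)$, where $K_j$ does not depend on $\lambda$.

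Substitute these in (3) with $n=\max(\omega,2)$. Since $\omega_j\ge j$, this range contains all the minimizers. For $\lambda\ge1$, we obtain
$$
\limsup_{\tau\downarrow0}\big|\tau^{-\omega}S(C)-\lambda^lP_\varepsilon(J,\gamma)\big|\le K\lambda^{l-1},
$$
with $K$ independent of $\lambda$.

Require that $P_+P_-\ne0$ at $(J,g'/g)$ for every nonzero score of the rule. This defines an open dense set, because $g\mapsto g'/g$ is a continuous open map from positive $C^2$ functions onto $C^1$. For large $\lambda$ and then small $\tau$, each such score has the sign of its $P_\varepsilon$ on both $C^\varepsilon$ and $(C^{-\varepsilon})^\top$. Thus $\delta(C^\varepsilon)=\delta((C^{-\varepsilon})^\top)$, and $A(C^+)+A(C^-)=1$.

For a nonzero criterion, the signs on $C^+$ and $C^-$ are nonzero and independent of $\tau$. The two accuracies are therefore $0$ and $1$. ∎

## C The bandwidth of GDECI

Throughout, $N$ is regular and $\tau\downarrow0$. Put $\iota(u)=u$, and
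$$
\rho_r=r-\iota=\mathbb E[D\mid U=\cdot\,],\qquad \rho_s=s-\iota=-\mathbb E[D\mid V=\cdot\,].
$$
By Lemma 3, $|\rho_r|,|\rho_s|\le K\tau$ and $\nu_r,\nu_s\le K\tau^2$.

*Proof of Theorem 3.*

*Step 1: zero bandwidth.* The conditional variances are those of $D$. Hence
$$
\Gamma_0=\|\rho_r\|_2^2-\|\rho_s\|_2^2 .
$$
By (4), $\rho_r=O(\tau^2)$ on $[K\tau,1-K\tau]$. At $U=\tau J(0)x$ with $x$ bounded, clipping (5) at zero gives
$$
\frac{D}{\tau J(0)}\to G(x+N)-x. \tag{8}
$$
The limit has mean $\mathbb E(N'-N-x)_+$. By bounded convergence, the lower endpoint contributes
$$
\tau^3J(0)^3\int_0^\infty\big(\mathbb E(N'-N-x)_+\big)^2dx+o(\tau^3)
$$
to $\|\rho_r\|_2^2$.

For the reverse regression, condition on $Z=f^{-1}(Y)$, which is equivalent to conditioning on $V$. We have $U=\Xi(Z,0,\tau N)$ and $\partial_u\Xi=1+O(\tau)$. Thus $(Z,N)$ has density
$$
(1+O(\tau))\,p_N(n)\,\mathbf 1\{0\le\Xi(z,0,\tau n)\le1\}.
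$$
For $z\in[K\tau,1-K\tau]$ the indicator is one, so $\mathbb E[N\mid Z=z]=O(\tau)$. In this range $D=\tau J(z)N+O(\tau^2)$, and hence $\mathbb E[D\mid Z=z]=O(\tau^2)$.

At $z=\tau J(0)y$, the density of $Z$ tends to $F(y)$. Where $F(y)>0$,
$$
\frac{V}{\tau J(0)}\to G(y),\qquad \frac{\mathbb E[U\mid Z=z]}{\tau J(0)}\to\mathbb E[y-N\mid N\le y]=\frac{G(y)}{F(y)}.
$$
So the lower endpoint contributes $\tau^3J(0)^3\int_{\{F>0\}}G^2(1-F)^2/F+o(\tau^3)$ to $\|\rho_s\|_2^2$.

Passing to $(1-U,-Y)$ treats the upper endpoint, with $-N$ in place of $N$. This proves the expansion of $\Gamma_0$. The same bounds give
$$
\|\rho_r\|_1+\|\rho_s\|_1=O(\tau^2). \tag{9}
$$

*Step 2: bandwidths $\sigma\le\tau$.* We have $\mu_\sigma\ge\sigma/K$. The function $\sigma\sqrt{2\pi}-d_\sigma$ is nonnegative with integral at most $2\sigma^2$, so $\|w_\sigma-1\|_1\le K\sigma$. The weights in (2) therefore change $\Gamma_0$ by at most $K\sigma\tau^2$.

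Since $\int_0^1(u-x)k(u-x)\,dx=\sigma^2(k(u-1)-k(u))$,
$$
\mathcal D_\sigma[\iota+\rho]=\mathcal D_\sigma[\iota]+2\sigma^2\int_0^1\rho(u)\big(k(u-1)-k(u)\big)du+\mathcal D_\sigma[\rho].
$$
For $\rho=\rho_r$ or $\rho_s$, the middle term is $O(\sigma^3\tau)$.

The function $r$ is an average of the clipped functions $\Xi(\cdot,\tau n,\tau n')$. It is therefore $2$-Lipschitz, and $r'=1+O(\tau)$ on $[K\tau,1-K\tau]$. Hence $\|\rho_r'\|_2^2\le K\tau$, and the Cauchy–Schwarz inequality gives
$$
\mathcal D_\sigma[\rho_r]\le\|\rho_r'\|_2^2\int_0^\infty x^2k(x)\,dx\le K\sigma^3\tau .
$$
As $\mathcal D_\sigma[\rho_s]\ge0$, we obtain $\Gamma_\sigma\ge\Gamma_0-K\sigma\tau^2-K\sigma^2\tau$. This completes (i).

*Step 3: an exact identity.* Let $\mathcal K$ be the integral operator on $[0,1]$ with kernel $k(u-x)$. Expanding (2) with $r=\iota+\rho_r$ gives
$$
\begin{aligned}
\mu_\sigma Q_\sigma(U\to V)&=\mathbb E[d_\sigma(U)V^2]-\langle r,\mathcal Kr\rangle\\
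&=\mathbb E\int_0^1k(U-x)(V-x)^2dx-\mathcal D_\sigma[\iota]-\langle\rho_r,\mathcal K\rho_r\rangle .
\end{aligned}
$$
Therefore
$$
\mu_\sigma\Gamma_\sigma=\mathbb E\psi(U,V)+\langle\rho_r,\mathcal K\rho_r\rangle-\langle\rho_s,\mathcal K\rho_s\rangle, \tag{10}
$$
where
$$
\psi(u,v)=\int_0^1\big[(u-x)^2k(v-x)-(v-x)^2k(u-x)\big]dx .
$$
We have $\psi(u,u)=0$. Equality of the marginals gives $\mathbb E\int_U^V\partial_2\psi(y,y)\,dy=0$. It follows that
$$
\mathbb E\psi(U,V)=-\mathbb E\int_U^V\!\!\int_U^y\partial_1\partial_2\psi(x,y)\,dx\,dy. \tag{11}
$$
Integration by parts yields
$$
\partial_1\partial_2\psi(x,y)=2\big(L(x,y)-L(x-1,y-1)\big),\qquad L(x,y)=xk(y)-yk(x)-\int_x^yk .
$$
Here $L(x,x)=0$, $\partial_2L(x,x)=-\chi(x/\sigma)$ and $\partial_2^2L(x,y)=xk''(y)-k'(y)$.

*Step 4: bandwidths $\sigma\ge\tau$.* Now $|D|\le K\tau\le K\sigma$. For $x,y$ between $U$ and $V$, Taylor's theorem and the Gaussian decay of $k$ give
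$$
\big|\partial_1\partial_2\psi(x,y)+2(y-x)b_\sigma(U)\big|\le\frac{K\tau^2}{\sigma}\big(e^{-U/\sigma}+e^{-(1-U)/\sigma}\big).
$$
The right side has expectation at most $2K\tau^2$. By (11), uniformly in $\sigma$,
$$
\mathbb E\psi(U,V)=\tfrac13\mathbb E[D^3b_\sigma(U)]+O(\tau^4).
$$
Since $|b_\sigma|\le2$ and $\mathbb E|D-\tau JN|=O(\tau^2)$, the first term equals $\frac13m_3\tau^3\int b_\sigma J^3+O(\tau^4)$. By (9) and $k\le1$, the last two terms of (10) are $O(\tau^4)$. This proves (ii).

*Step 5: the noise.* The constant $c$ is translation invariant, so we may work on $[0,1]$ and centre afterwards. Start from the symmetric density $6y(1-y)$. For $x\in[0,1]$ and $z=1-x$, the density of $N'-N$ at $x$ is $6z^3-6z^4+\frac65z^5$. Integrating twice gives
$$
\mathbb E(N'-N-x)_+=\tfrac3{10}z^5-\tfrac15z^6+\tfrac1{35}z^7 .
$$
The first integral in $c$ is thus
$$
\frac9{1100}-\frac1{100}+\frac2{455}-\frac1{1225}+\frac1{18375}>0.001815 .
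$$
Next, $F=y^2(3-2y)$ and $G=y^3(1-y/2)$. With $\xi=2y-1$,
$$
\frac{G^2(1-F)^2}{F}=y^4(1-y)^4\Big(\frac{10+11\xi-\xi^3}{16}+\frac1{2-\xi}\Big).
$$
Under the probability density $630\,y^4(1-y)^4$, the variable $\xi$ is symmetric with variance $1/11$. The even part of $1/(2-\xi)$ is $2/(4-\xi^2)\le\frac12+\xi^2/6$. So the second integral is at most
$$
\frac1{630}\Big(\frac98+\frac1{66}\Big)<0.001810 ,
$$
and $c>0$.

Now consider the densities $(1-\epsilon)\,6y(1-y)+\epsilon(\frac12+y)$ for $0<\epsilon\le1$. After centring, they define regular noises. For small $\epsilon$, both $c(N)$ and $c(-N)$ are positive, by bounded convergence and the bound $G\le F$ on $[0,1]$.

Each odd central moment of order at least three is a polynomial in $\epsilon$. It is nonzero at $\epsilon=1$, where the density is monotone. Hence all but countably many $\epsilon$ give a fully skewed noise. Choose a small one, and reflect the noise if necessary so that $m_3<0$.

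*Step 6: the threshold.* For this noise, (i) gives $\Gamma_\sigma>0$ when $\sigma\le\tau/K$ and $K$ is large. If $J$ is strictly decreasing, then
$$
\frac1\sigma\int_0^1b_\sigma J^3=\frac1\sigma\int_0^{1/2}b_\sigma(u)\big(J(u)^3-J(1-u)^3\big)du>0 .
$$
This is continuous in $\sigma$ and tends to $(J(0)^3-J(1)^3)\int_0^\infty\chi>0$ as $\sigma\downarrow0$. It is therefore bounded away from zero on $(0,1]$.

By (ii), there is $\kappa>0$ with $\mu_\sigma\Gamma_\sigma\le-\kappa\sigma\tau^3+O(\tau^4)$ for $\tau\le\sigma\le1$. This is negative when $\sigma\ge K\tau$ and $K$ is large. ∎

*Proof of Proposition 1.*

*Step 1: zero bandwidth.* After translation to $[0,1]$,
$$
c(N)=\int_0^1\frac{(1-x)^6}{36}\,dx-\int_0^1\frac{y^3(1-y)^2}{4}\,dy=\frac1{252}-\frac1{240}=-\frac1{5040}.
$$
Theorem 3(i) gives the first limit.

*Step 2: reduction to $\pi_3$.* Fix $\sigma$ and write $b=b_\sigma$. The function $\partial_1\partial_2\psi$ is smooth and antisymmetric, so
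$$
\partial_1\partial_2\psi(x,y)=-2(y-x)\,b\big(\tfrac{x+y}2\big)+O(|y-x|^3).
$$
Insert this in (11) and expand $b$ at $M$. The linear term integrates to zero, by the symmetry $(x,y)\mapsto(2M-y,2M-x)$. Hence $\mathbb E\psi=\frac13\pi_3(b)+O(\tau^5)$.

Put $\eta=\mathcal K(\rho_r+\rho_s)$, so that $\|\eta''\|_\infty=O(\tau^2)$ by (9). Since $\mathbb E\int_U^V\eta=0$, the last two terms of (10) add up to
$$
\langle\rho_r-\rho_s,\eta\rangle=\mathbb E\Big[D\big(\eta(U)+\eta(V)\big)-2\int_U^V\eta\Big].
$$
This is $O(\tau^5)$, by the error bound for the trapezoidal rule. Thus $3\mu_\sigma\Gamma_\sigma=\pi_3(b)+O(\tau^5)$.

*Step 3: evaluation.* Here $\gamma=0$, $m_2=1/12$ and $m_4=1/80$. With $j=3$ and $a=b$, the limit in (7) is
$$
\int_0^1\Big(\frac7{960}(J^4)'b+\frac1{160}J^4b'\Big)=-\frac7{960}\,b(0)\big(J(0)^4+J(1)^4\big)+\frac1{960}\int_0^1|b'|J^4 .
$$
It remains to add the effect of $e_\tau$. The variable $t=\frac12-N$ is uniform on $[0,1]$, and the limit in (8) is $N+\frac12(t-x)_+^2$. So the lower endpoint adds $b(0)J(0)^4$ times
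$$
\begin{aligned}
\int_0^\infty\mathbb E\Big[\big(N+\tfrac12(t-x)_+^2\big)^3-N^3\Big]dx
&=\int_0^1\Big(\frac{(\frac12-t)^2t^3}{2}+\frac{3(\frac12-t)t^5}{20}+\frac{t^7}{56}\Big)dt\\
&=\frac7{480}-\frac1{112}+\frac1{448}=\frac{53}{6720}.
\end{aligned}
$$
By reflection, the upper endpoint adds the same constant times $-b(1)J(1)^4=b(0)J(1)^4$. Since $\frac{53}{6720}-\frac7{960}=\frac1{1680}$, the second limit follows. ∎
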